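# The rank of an isometric vector transport

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a submanifold of codimension $q$ in a Euclidean space, a vector transport is cheap to store and apply when it differs from the identity by an operator of low rank. The least possible rank of an isometric vector transport is determined under each of three requirements, for submanifolds satisfying explicit nondegeneracy conditions. If only smoothness is required, the least rank is $q$, and every transport of that rank agrees with parallel translation to first order. For a transport by parallelization, the least rank is $2q$. For a transport that approximates parallel translation to order $2j$, it is $jq$, and an explicit derivative-free scheme attains this value. As a consequence, the question of Huang, Absil and Gallivan whether vector transport by rigging is smooth is answered in the negative. An example shows that their symmetric rank-one trust-region method may converge only linearly with that transport.

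Key words: Riemannian optimization; vector transport; parallel translation; low-rank modification; symmetric rank-one update; Stiefel manifold

2020 Mathematics Subject Classification: 65K05, 90C53, 53B25, 65L60

## 1 Introduction

Let $\mathcal M$ be a $d$-dimensional Riemannian submanifold of $\mathbb R^m$, of codimension $q=m-d\ge1$. We study the choice of a linear isometry
$$\mathcal T:\mathrm T_x\mathcal M\to \mathrm T_y\mathcal M \tag{1}$$
between the tangent spaces at nearby points. Such maps are used in Riemannian quasi-Newton methods [HAG15, HGA15], conjugate gradient methods [Zhu17], and data analysis [SW12].

Huang, Absil and Gallivan [HAG15, §2.3] proposed two constructions of (1) for their Riemannian symmetric rank-one trust-region method, RTR-SR1. *Transport by parallelization* keeps the coordinates of a vector fixed in a field of orthonormal tangent bases, so it is independent of the path. *Transport by rigging* modifies the identity by an operator of rank at most $q$, which suits limited-memory methods when $q\ll d$ [HAG15, §4]. On the sphere, the second one also coincides with parallel translation. These observations suggest a question that appears not to have been raised. *How small can the rank of the modification be, and how much rank do path independence and accuracy cost?*

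The results of which we are aware are constructions. The direct rotation of Davis and Kahan [DK70], which is the polar factor of the projection between the tangent spaces, has rank at most $q$. It is a standard approximation of parallel translation [SW12, Zha26]. Composing direct rotations by Yoshida's technique [Yos90] gives orders 4, 6 and 8 with rank bounds $3q$, $7q$ and $15q$. Ladder schemes are analyzed in [GP22], and efficient transports by parallelization are developed in [HAG17]. We know of no earlier lower bound beyond the elementary one in Lemma 3.1.

In this paper we obtain matching upper and lower bounds. The upper bounds hold locally on every submanifold. The lower bounds hold under conditions that are generic when $d$ is large compared with $q$.

| Requirement on the isometric transport | Least rank | Result |
|---|---|---|
| Smoothness only | $q$ | Theorem 3.4 |
| Obtained by parallelization | $2q$ | Theorem 3.6 |
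| Order of accuracy $2j$ | $jq$ | Theorems 3.7 and 3.8 |

Thus orders 4, 6 and 8 cost exactly $2q$, $3q$ and $4q$, and these values do not decrease if isometry is given up. Rank $q$ is also rigid: it forces the transport to induce the Levi-Civita connection.

A further contribution concerns transport by rigging. Its smoothness was left open in [HAG15, §2.3.2], where a positive answer was expected, and the local convergence theory of RTR-SR1 relies on it. We show that, under our nondegeneracy condition, differentiability already forces the normal bundle to be flat. This excludes the Stiefel manifolds $\mathrm{St}(p,n)$ with $2\le p<n/2$, whatever normal bases are used. We also exhibit a run of RTR-SR1 with this transport that converges only linearly.

Section 2 presents the new transports and Section 3 establishes the bounds. Section 4 treats transport by rigging, and Section 5 concludes.

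## 2 A family of low-rank isometric vector transports

### 2.1 Rank and order

All constructions are local. We fix a retraction $R$ [AMS08, §4.1] and a smooth field $x\mapsto N_x\in\mathbb R^{m\times q}$ of orthonormal normal bases. We write $\Pi_x=I-N_xN_x^T$ for the tangent projector and $\iota:\mathrm T_x\mathcal M\to\mathbb R^m$ for the inclusion.

A *vector transport* is a smooth family of linear maps $\mathcal T_\eta:\mathrm T_x\mathcal M\to\mathrm T_y\mathcal M$, where $\eta\in \mathrm T_x\mathcal M$ is small and $y=R_x(\eta)$, such that $\mathcal T_0=\iota$. Its *rank* is the largest value of $\operatorname{rank}(\mathcal T_\eta-\iota)$. Once its factors are formed, a transport of rank $r$ is applied in $O(mr)$ operations.

Let $P_\eta$ be the parallel translation along $s\mapsto R_x(s\eta)$, $s\in[0,1]$. A transport has *order* $\ell$ if $\|\mathcal T_\eta-P_\eta\|=O(\|\eta\|^{\ell+1})$.

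If $N(s)$ is the normal basis along a curve, a parallel field $\zeta$ has normal derivative and satisfies $N^T\zeta=0$. Hence
$$\zeta'=-Nv,\qquad v=N'^T\zeta. \tag{2}$$

### 2.2 The algorithm and its basic properties

Let $0=\sigma_0<\dots<\sigma_j=1$ be the Gauss–Lobatto nodes. The associated quadrature rule is exact for polynomials of degree at most $2j-1$. Let $L_i$ be the Legendre polynomial of degree $i$ on $[0,1]$, so that $L_i(1)=1$ and $L_i(0)=(-1)^i$. A polynomial of degree $-1$ is zero.

---

**Algorithm 1** Isometric vector transport $\mathcal T^{[j]}$

**Input:** integer $j\ge1$; $\eta,\xi\in\mathrm T_x\mathcal M$; $y=R_x(\eta)$.

1. Let $\tilde N$ be the matrix polynomial of degree at most $j$ with $\tilde N(\sigma_i)=N_{R_x(\sigma_i\eta)}$ for $i=0,\dots,j$.
2. For $\mu\in\mathbb R^q$ and an $\mathbb R^q$-valued polynomial $u$ of degree at most $j-2$, set
$$z(s)=\xi-N_x\mu-\int_0^s\tilde Nu,\qquad h(s)=\tilde N(s)^Tz(s). \tag{3}$$
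3. Determine the $jq$ unknowns $(\mu,u)$ from the linear equations
$$\int_0^1 s^ih(s)\,ds=0\quad(0\le i\le j-2),\qquad h(1)=(-1)^jh(0). \tag{4}$$
4. Return $\mathcal T^{[j]}_\eta\xi=\Pi_yz(1)$.

---

The algorithm is a Galerkin discretization of (2), with normal jumps of equal length at the two ends. The jumps are in the spirit of symmetric projection [Hai00] and discontinuous collocation [HLW06, §II.1]. No derivative of $N$ is needed. For fixed $j$, the system is formed and factored in $O(mq^2)$ operations.

For $j=1$ the result is
$$\mathcal T^{[1]}_\eta\xi=\xi-(N_x+N_y)(I+N_y^TN_x)^{-1}N_y^T\xi. \tag{5}$$
This is a block Householder formula of a familiar type; compare [SB95]. It depends only on $x$ and $y$, and it fixes $\mathrm T_x\mathcal M\cap\mathrm T_y\mathcal M$ pointwise.

**Proposition 2.1.** *For small $\eta$, Algorithm 1 defines a smooth isometric vector transport of rank at most $jq$.*

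*Proof.* When $\eta=0$, the function $h(s)=-\mu-\int_0^su$ has degree at most $j-1$. The moment conditions in (4) give $h=aL_{j-1}$ with $a\in\mathbb R^q$, and the last condition gives $a=0$. Thus $(\mu,u)=0$ is the only solution. The square system (4) is therefore nonsingular for small $\eta$, its solution is smooth, and $\mathcal T_0^{[j]}=\iota$.

We have $h(0)=-\mu$ and $\|z(0)\|^2=\|\xi\|^2+\|\mu\|^2$. By (4),
$$\|z(1)\|^2-\|z(0)\|^2=-2\int_0^1u^Th=0,\qquad \|N_y^Tz(1)\|=\|h(1)\|=\|\mu\|.$$
Hence $\|\Pi_yz(1)\|=\|\xi\|$. Finally,
$$\mathcal T^{[j]}_\eta\xi-\xi=\big((-1)^jN_y-N_x\big)\mu-\int_0^1\tilde Nu$$
is a linear function of the $jq$ unknowns. □

## 3 Analysis of the rank

### 3.1 Notation and assumptions

For a normal vector $\nu$ at $x$, the shape operator is $A_\nu\xi=-\Pi_x\mathrm D\bar\nu(x)[\xi]$, where $\bar\nu$ is any normal field extending $\nu$. It is self-adjoint on $\mathrm T_x\mathcal M$. We write
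$$\mathrm DN(x)[\xi]=-W(\xi)+N_x\,\omega(\xi). \tag{6}$$
Here $W(\xi)a=A_{N_xa}\xi$ for $a\in\mathbb R^q$, and $\omega(\xi)$ is a skew-symmetric $q\times q$ matrix. We call $\xi$ *regular* if $W(\xi)$ has rank $q$.

Each lower bound uses one of the following assumptions. The first says that the type number of Allendoerfer [All39] is at least two.

**Assumption 3.1.** *There are $\xi_1,\xi_2\in\mathrm T_x\mathcal M$ such that $[W(\xi_1)\ \ W(\xi_2)]$ has rank $2q$.*

The pairs with this property then form the complement of a proper algebraic set, so they are dense. In particular, the regular vectors are dense.

**Assumption 3.2.** *At every point of the nonempty open set $\mathcal U\subset\mathcal M$, every nonzero normal vector $\nu$ satisfies $\operatorname{rank}A_\nu\ge4q-1$.*

**Assumption 3.3.** *For some unit vector $\eta\in\mathrm T_x\mathcal M$, the function $N(s)=N_{R_x(s\eta)}$ is such that $[N(0)\ N'(0)\ \cdots\ N^{(j)}(0)]$ has rank $(j+1)q$.*

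None of these depends on the choice of normal bases. By a dimension count, the first two hold near $x$ for a generic second fundamental form at $x$ when $d\ge5q$.

The third holds, with the exponential retraction, along the $u_0$-axis in the graph of the functions $\sum_{i=1}^ju_0^iu_{ai}$, $a=1,\dots,q$. It is the nonvanishing of an analytic function of a finite jet of $\mathcal M$, so it is generic for this retraction when $d>jq$.

We need three preparatory lemmas.

**Lemma 3.1.** *Let $\mathcal T:\mathrm T_x\mathcal M\to\mathrm T_y\mathcal M$ be an isometry, and let $\mathcal F$ and $\mathcal R$ be the kernel and range of $\mathcal T-\iota$. Then*
$$\mathcal F=\mathrm T_x\mathcal M\cap\mathcal R^\perp\subset\mathrm T_x\mathcal M\cap\mathrm T_y\mathcal M.$$
*In particular, $\operatorname{rank}(\mathcal T-\iota)\ge\operatorname{rank}(\Pi_xN_y)$, with equality if and only if $\mathcal T$ fixes $\mathrm T_x\mathcal M\cap\mathrm T_y\mathcal M$ pointwise.*

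*Proof.* If $v\in \mathrm T_x\mathcal M\cap\mathcal R^\perp$, then $\|\mathcal Tv-v\|^2=-2\langle\mathcal Tv-v,v\rangle=0$. Conversely, if $\mathcal Tv=v$, then $v\in\mathrm T_y\mathcal M$ and $\langle\mathcal Tw-w,v\rangle=\langle\mathcal Tw,\mathcal Tv\rangle-\langle w,v\rangle=0$ for all $w$. The last claim follows because $\mathrm T_x\mathcal M\cap\mathrm T_y\mathcal M$ is the kernel of $(\Pi_xN_y)^T$ in $\mathrm T_x\mathcal M$. □

The next lemma is a classical device from the study of matrix spaces of bounded rank [Fla62] and of flat bilinear forms [Moo77].

**Lemma 3.2.** *Let $M(t)$ be a differentiable family of linear maps with $\operatorname{rank}M(t)\le\operatorname{rank}M(0)$ for small $t$. Then $M'(0)$ maps $\ker M(0)$ into the range of $M(0)$.*

*Proof.* Let $M(0)a_1,\dots,M(0)a_r$ be a basis of the range, and let $M(0)w=0$. The vectors $M(t)a_1,\dots,M(t)a_r,M(t)w/t$ are linearly dependent, and so are their limits as $t\to0$. □

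**Lemma 3.3.** *On $\mathrm{St}(p,n)=\{X\in\mathbb R^{n\times p}:X^TX=I\}$, Assumption 3.1 holds if $n\ge2p+1$, and Assumption 3.2 holds if $n\ge2p^2+3p-1$. If $2\le p<n$, then at every point there are two shape operators that do not commute.*

*Proof.* The normal vectors are $XS$ with $S$ symmetric, so $q=p(p+1)/2$. Let $[X\ X_\perp]$ be orthogonal. Then $A_{XS}(X_\perp K)=-X_\perp KS$. This proves the last claim. It also gives $\operatorname{rank}A_{XS}\ge n-p$ for $S\ne0$, which proves the second.

For the first, let $K_1$ and $K_2$ contain $I_p$ in rows $1,\dots,p$ and $2,\dots,p+1$, respectively, and zeros elsewhere. Identify a symmetric $S$ with the symmetric polynomial $S(a,b)=\sum S_{il}a^ib^l$. The equation $K_1S_1+K_2S_2=0$ reads $S_1(a,b)+aS_2(a,b)=0$. Interchanging $a$ and $b$ and subtracting gives $(a-b)S_2=0$, so $S_1=S_2=0$. Thus $\xi_i=X_\perp K_i$ satisfy Assumption 3.1. □

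### 3.2 Transports of least rank

For regular $\xi$ and $y=R_x(t\xi)$, equation (6) gives
$$\Pi_xN_y=-tW(\xi)+O(t^2), \tag{7}$$
which has rank $q$ for small $t\ne0$.

**Theorem 3.4 (rigidity).** *Suppose Assumption 3.1 holds at $x$.*

*(i) The least rank of an isometric vector transport near $x$ is $q$.*

*(ii) Let $\mathcal T_\eta:\mathrm T_x\mathcal M\to\mathrm T_{R_x(\eta)}\mathcal M$ be isometries with $\mathcal T_0=\iota$ and $\operatorname{rank}(\mathcal T_\eta-\iota)\le q$. If $\eta\mapsto\mathcal T_\eta$ is differentiable at $0$, then $\mathcal T_\eta=P_\eta+o(\|\eta\|)$. In particular, $\Pi_x\mathcal T_\eta=\iota+o(\|\eta\|)$.*

*Proof.* Part (i) follows from (7), Lemma 3.1 and Proposition 2.1.

For (ii), write $\mathcal T_\eta=\iota+D(\eta)+o(\|\eta\|)$ with $D$ linear in $\eta$. Differentiating $N_y^T\mathcal T_\eta v=0$ gives $N_x^TD(\xi)v=W(\xi)^Tv$. By (2),
$$P_\eta v=v+N_xW(\eta)^Tv+O(\|\eta\|^2).$$
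It remains to show that $\Gamma(\xi)=\Pi_xD(\xi)$ vanishes. This operator is skew-adjoint because $\mathcal T_\eta$ is isometric.

Let $\xi$ be regular and $y=R_x(t\xi)$. By (7) and Lemma 3.1, $\mathcal T_{t\xi}$ fixes $\mathrm T_x\mathcal M\cap\mathrm T_y\mathcal M$ for small $t\neq0$. By (7), these subspaces converge to the kernel of $W(\xi)^T$ in $\mathrm T_x\mathcal M$. Every $v$ in this kernel is thus a limit of vectors $v_t$ with $t^{-1}(\mathcal T_{t\xi}-\iota)v_t=0$, and so $\Gamma(\xi)v=0$. Since $\Gamma(\xi)$ is skew-adjoint, it follows that
$$\Gamma(\xi)=W(\xi)\,\Omega_\xi\,W(\xi)^T$$
for some $q\times q$ matrix $\Omega_\xi$.

Now let $(\xi_1,\xi_2)$ be any pair as in Assumption 3.1. The vectors $\xi_1$, $\xi_2$ and $\xi_1+\xi_2$ are regular. In the identity $\Gamma(\xi_1+\xi_2)=\Gamma(\xi_1)+\Gamma(\xi_2)$ we may cancel the injective matrix $[W(\xi_1)\ W(\xi_2)]$ and its transpose. This leaves
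$$\begin{bmatrix}\Omega_{\xi_1+\xi_2}&\Omega_{\xi_1+\xi_2}\\ \Omega_{\xi_1+\xi_2}&\Omega_{\xi_1+\xi_2}\end{bmatrix}=\begin{bmatrix}\Omega_{\xi_1}&0\\0&\Omega_{\xi_2}\end{bmatrix}.$$
All blocks vanish, so $\Gamma(\xi_1)=0$. Such vectors $\xi_1$ are dense, hence $\Gamma=0$. □

In the analytic case, all transports of least rank can be listed.

**Proposition 3.5.** *Let $\mathcal M$, $R$ and $N$ be real analytic, and suppose Assumption 3.1 holds at $\bar x$. Near $0_{\bar x}$, the analytic isometric vector transports of rank $q$ are exactly the maps*
$$\mathcal T_\eta=\mathcal T^{[1]}_\eta(I-E\Omega E^T)^{-1}(I+E\Omega E^T),\qquad E=\Pi_xN_y,$$
*where $\Omega$ is an analytic skew-symmetric $q\times q$ matrix function of $(x,\eta)$.*

*Proof.* Each such map is isometric and fixes $\mathrm T_x\mathcal M\cap\mathrm T_y\mathcal M$, so the transport has rank $q$.

Conversely, let $O=(\mathcal T^{[1]}_\eta)^{-1}\mathcal T_\eta$ and $S=(O-I)(O+I)^{-1}$. Express $S$ and $E$ in an analytic field of orthonormal tangent bases. The matrix $S$ is skew-symmetric. Wherever $E$ has rank $q$, Lemma 3.1 shows that $S$ vanishes on $\ker E^T$, so $[E\ S]$ has rank $q$. The minors of order $q+1$ of $[E\ S]$ therefore vanish on a complex neighborhood of $0_{\bar x}$.

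Let $Z$ be the complex analytic set where $\operatorname{rank}E<q$. Off $Z$, we get $S=E\Omega E^T$ for a unique holomorphic skew-symmetric $\Omega$. On the complex plane $x=\bar x$, $\eta=a\xi_1+b\xi_2$, we have
$$E=-aW(\xi_1)-bW(\xi_2)+O(|a|^2+|b|^2),$$
which is injective for small $(a,b)\ne0$. So $0_{\bar x}$ is isolated in the intersection of $Z$ with this plane, and $Z$ has codimension at least two near $0_{\bar x}$. By Riemann's second extension theorem, holomorphic functions extend across analytic sets of codimension at least two. Hence $\Omega$ extends. □

### 3.3 Transports by parallelization

A field $B_x\in\mathbb R^{m\times d}$ of orthonormal tangent bases defines the transport $B_yB_x^T$. Every path-independent isometric transport has this form, as one sees by transporting a single basis. Note that $\operatorname{rank}(B_yB_x^T-\iota)=\operatorname{rank}(B_y-B_x)$.

Path independence alone is compatible with rank $q$: project onto $\mathrm T_y\mathcal M$ along one fixed normal space. Requiring isometry as well doubles the rank.

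**Theorem 3.6.** *(i) Every point of $\mathcal M$ has a neighborhood with a smooth field of orthonormal tangent bases such that $\operatorname{rank}(B_y-B_x)\le2q$ for all $x,y$.*

*(ii) If Assumption 3.2 holds, then for every $C^1$ field of orthonormal tangent bases on $\mathcal U$ there are $x,y\in\mathcal U$ with $\operatorname{rank}(B_y-B_x)\ge2q$.*

*Proof.* (i) Obtain $B_x$ by applying (5) to a basis at a fixed point $\bar x$. Both $B_x-B_{\bar x}$ and $B_y-B_{\bar x}$ have rank at most $q$.

(ii) Let $r$ be the maximum of $\operatorname{rank}(B_y-B_x)$ on $\mathcal U\times\mathcal U$, attained at $(x,y_1)$. Suppose that $r\le2q-1$. Let $\mathcal F_y$ and $\mathcal R_y$ be the kernel and range of $B_yB_x^T-\iota$ on $\mathrm T_x\mathcal M$. There is a neighborhood $\mathcal V$ of $y_1$ on which $\dim\mathcal R_y=r$ and on which $N$ can be defined.

We first choose a second point in general position. Let $y_2\in\mathcal V$ maximize the rank of $N_y^T:\mathcal F_{y_1}\to\mathbb R^q$. Suppose this rank is less than $q$, and take $a\ne0$ orthogonal to the range. Lemma 3.2, applied along curves through $y_2$, gives
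$$\langle A_\nu\xi,v\rangle=0\quad\text{for all }\xi\in\mathrm T_{y_2}\mathcal M,\ v\in\mathcal F_{y_1}\cap\mathrm T_{y_2}\mathcal M,$$
where $\nu=N_{y_2}a$. The space of these $v$ has dimension at least $d-r-q+1$. Hence $\operatorname{rank}A_\nu\le r+q-1$, contrary to Assumption 3.2. Therefore $\dim(\mathcal F_{y_1}\cap\mathrm T_{y_2}\mathcal M)=d-r-q$.

Let $\mathcal F=\mathcal F_{y_1}\cap\mathcal F_{y_2}$. By Lemma 3.1,
$$\mathcal F=\mathrm T_x\mathcal M\cap(\mathcal R_{y_1}+\mathcal R_{y_2})^\perp\subset\mathcal F_{y_1}\cap\mathrm T_{y_2}\mathcal M.$$
Thus $\dim(\mathcal R_{y_1}+\mathcal R_{y_2})\ge r+q$, and
$$\dim(\mathcal R_{y_1}\cap\mathcal R_{y_2})\le r-q\le q-1.$$
Consequently, some nonzero normal vector $\nu$ at $x$ is orthogonal to $\mathcal R_{y_1}\cap\mathcal R_{y_2}$.

We now vary $x$. Let $v\in\mathcal F$ and $w=B_x^Tv$. For $i=1,2$, the matrix $B_{y_i}-B_x$ has maximal rank and annihilates $w$. Lemma 3.2 gives $\mathrm DB(x)[\xi]w\in\mathcal R_{y_1}\cap\mathcal R_{y_2}$ for every $\xi\in\mathrm T_x\mathcal M$. Since $Bw$ is a tangent field with value $v$ at $x$,
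$$\langle A_\nu\xi,v\rangle=\langle\mathrm DB(x)[\xi]w,\nu\rangle=0.$$
So $A_\nu$ vanishes on $\mathcal F$, whose codimension is at most $2r\le4q-2$. This contradicts Assumption 3.2. □

Some curvature assumption is necessary. On a product of $q$ circles, parallel translation is path independent and has rank $q$.

### 3.4 Transports of high order

**Theorem 3.7.** *The transport $\mathcal T^{[j]}$ has order $2j$.*

*Proof.* Put $t=\|\eta\|$, $N(s)=N_{R_x(s\eta)}$, and take $\|\xi\|=1$. All estimates are uniform for $s\in[0,1]$ and locally uniform in $x$.

Say that a function of $s$ has *weight* $a$ if its $i$th derivative is $O(t^{a+i})$ for every $i\ge0$. Weights add under products. A function of weight $a$ is within $O(t^{a+i+1})$ of its Taylor polynomial of degree $i$, for $i\ge-1$.

The function $N$ has weight 0. Since interpolation reproduces polynomials of degree $j$, the function $\tilde N$ has weight 0 and $\tilde N-N=O(t^{j+1})$. For a unit parallel field, repeated differentiation of (2) shows that $\zeta$ has weight 0 and $v$ has weight 1.

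*The unknown $u$ has weight 1.* Consider the parallel field with $\zeta(0)=\xi$, and let $\bar u$ be the Taylor polynomial of degree $j-2$ of its $v$. Then $v-\bar u=O(t^j)$. Substituting $(0,\bar u)$ in (3) gives $z=\zeta+O(t^j)$ and $h=O(t^j)$, so the residual in (4) is $O(t^j)$. The system has a uniformly bounded inverse, hence the coefficients of $u-\bar u$ are $O(t^j)$. Thus $u$ has weight 1, and the actual $z$ and $h$ have weight 0.

*The form of $h$.* By (4), the $L^2$ projection of $h$ onto polynomials of degree at most $j$ is $aL_{j-1}+bL_j$, with $a,b\in\mathbb R^q$. Since $h$ has weight 0, we have $b=O(t^j)$, and the projection is uniformly within $O(t^{j+1})$ of $h$. The last equation of (4) then reads $2a=O(t^{j+1})$. Therefore
$$h=bL_j+\rho,\qquad b=O(t^j),\qquad\rho=O(t^{j+1}), \tag{8}$$
where $\rho$ is orthogonal to polynomials of degree at most $j-2$.

*The error.* Let $\zeta$ now be any unit parallel field, with $v$ as in (2). Using $N^T\zeta=0$, we find
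$$(\zeta^Tz)'=-v^Th+\varphi,\qquad\varphi=v^T(\tilde N-N)^Tz-\zeta^T(\tilde N-N)u.$$
Moreover, $\zeta(1)^Tz(1)=\zeta(1)^T\mathcal T^{[j]}_\eta\xi$ and $\zeta(0)^Tz(0)=\zeta(1)^TP_\eta\xi$. Integration and (8) give
$$\big\langle\zeta(1),(\mathcal T^{[j]}_\eta-P_\eta)\xi\big\rangle=-b^T\!\int_0^1L_jv-\int_0^1v^T\rho+\int_0^1\varphi. \tag{9}$$

In the first integral we may subtract from $v$ its Taylor polynomial of degree $j-1$. The first term is thus $O(t^j)O(t^{j+1})$. In the second we may subtract the one of degree $j-2$, which again gives $O(t^j)O(t^{j+1})$.

The function $\varphi$ has weight 1, so it is within $O(t^{2j+1})$ of a polynomial of degree $2j-1$. It also vanishes at the Lobatto nodes. Exactness of the quadrature rule gives $\int_0^1\varphi=O(t^{2j+1})$.

Hence (9) is $O(t^{2j+1})$. Since $\zeta(1)$ is an arbitrary unit vector of $\mathrm T_y\mathcal M$, the claim follows. □

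The matching lower bound requires neither isometry nor smoothness.

**Theorem 3.8 (rank barrier).** *Suppose Assumption 3.3 holds. There is $b_0>0$ such that, for all small $t>0$, every linear map $\mathcal T:\mathrm T_x\mathcal M\to\mathbb R^m$ with $\operatorname{rank}(\mathcal T-\iota)<jq$ satisfies*
$$\|\mathcal T-P_{t\eta}\|\ge b_0\,t^{2j-1}.$$
*Consequently, the least rank of a vector transport of order $2j-1$ or $2j$ is $jq$, whether or not isometry is required.*

*Proof.* Let $p$ range over the $jq$-dimensional space of $\mathbb R^q$-valued polynomials of degree at most $j-1$, with the norm of $L^2(0,1)$. By Assumption 3.3, the equations
$$N(0)^T\xi_p=0,\qquad N^{(i+1)}(0)^T\xi_p=N^{(i)}(0)^Tw_p=t^{-i}p^{(i)}(0)\quad(0\le i\le j-1)$$
have solutions $\xi_p\in\mathrm T_x\mathcal M$ and $w_p\in\mathbb R^m$ that are linear in $p$ and satisfy
$$\|\xi_p\|,\ \|w_p\|\le b_1t^{1-j}\|p\| \tag{10}$$
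for a constant $b_1$. Taylor's theorem and (10) give, for $\sigma\in[0,1]$,
$$N'(t\sigma)^T\xi_p=p(\sigma)+O(t\|p\|),\qquad N(t\sigma)^Tw_p=p(\sigma)+O(t\|p\|).$$

Let $\zeta$ be the parallel field with $\zeta(0)=\xi_p$. By (2),
$$v(s)=N'(s)^T\xi_p-N'(s)^T\int_0^sNv.$$
For small $t$, this implies first $\max_{[0,t]}\|v\|=O(\|p\|)$ and then $v(t\sigma)=p(\sigma)+O(t\|p\|)$. Therefore
$$\langle w_p,(\iota-P_{t\eta})\xi_p\rangle=\int_0^t(N^Tw_p)^Tv=t\|p\|^2\,(1+O(t)). \tag{11}$$

If $\operatorname{rank}(\mathcal T-\iota)<jq$, then $\mathcal T\xi_p=\xi_p$ for some $p\ne0$. For that $p$, (10) and (11) give $\|\mathcal T-P_{t\eta}\|\ge t^{2j-1}/(2b_1^2)$. The last statement follows from this bound, Proposition 2.1 and Theorem 3.7. □

## 4 Vector transport by rigging

Let $\hat N$ be a smooth field of normal bases, not necessarily orthonormal. Let $Q_x$ and $Q_y$ result from the Gram–Schmidt process applied to $\Pi_x\hat N_y$ and $\Pi_y\hat N_x$, with dependent columns discarded. Transport by rigging [HAG15, (7)] is the isometry
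$$\mathcal T=I-Q_xQ_x^T-Q_yQ_x^T, \tag{12}$$
restricted to $\mathrm T_x\mathcal M$. It has rank at most $q$ and satisfies $\mathcal TQ_x=-Q_y$. For other metrics, (12) is multiplied on both sides by smooth invertible factors, which do not affect differentiability.

### 4.1 Failure of smoothness

If $q=1$, then (5) sends $\Pi_xN_y$ to $-\Pi_yN_x$ and so coincides with (12). Transport by rigging is thus smooth on hypersurfaces, including the sphere used in the experiments of [HAG15]. In higher codimension there is an obstruction.

**Theorem 4.1.** *Let $N$ be the Gram–Schmidt orthonormalization of $\hat N$, and suppose Assumption 3.1 holds at $x$. If (12) is differentiable in $\eta$ at $0_x$, then $\omega=0$ at $x$. If these hypotheses hold throughout an open set, then the normal bundle is flat there and all shape operators at each of its points commute.*

*Proof.* Let $\xi$ be regular, let $y=R_x(t\xi)$ with $t>0$ small, and put $E=\Pi_xN_y$ and $C=N_x^TN_y$. Both $E$ and $\Pi_yN_x$ have rank $q$. The fields $N$ and $\hat N$ differ by an invertible upper triangular factor. Hence $\mathcal TQ_x=-Q_y$ gives
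$$\mathcal TE=-\Pi_yN_x\Lambda=(N_yC^T-N_x)\Lambda$$
with $\Lambda$ upper triangular. Applying $\Pi_x$ yields $\Pi_x\mathcal TE=EC^T\Lambda$.

By Theorem 3.4, $\Pi_x\mathcal T=\iota+o(t)$, so $E(C^T\Lambda-I)=o(t^2)$. By (7), this implies $C^T\Lambda=I+o(t)$. Since $C^T=I-t\omega(\xi)+O(t^2)$,
$$\Lambda=I+t\,\omega(\xi)+o(t).$$
Thus $\omega(\xi)$ is both upper triangular and skew-symmetric, and it vanishes. Regular vectors are dense, so $\omega=0$ at $x$.

If $\omega=0$ on an open set, then $N$ is a parallel normal frame there. In coordinates, differentiating $N^T\partial_bN=0$ shows that $\partial_aN^T\partial_bN=-N^T\partial_a\partial_bN$ is symmetric in $a$ and $b$. Hence $W(\xi_1)^TW(\xi_2)=W(\xi_2)^TW(\xi_1)$ for all $\xi_1,\xi_2$, which says that the shape operators commute. □

Lemma 3.3 now gives the following.

**Corollary 4.2.** *Let $2\le p<n/2$. On no nonempty open subset of $\mathrm{St}(p,n)$, and for no smooth field of normal bases, is transport by rigging differentiable along the zero section.*

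### 4.2 Failure of superlinear convergence

We recall the parts of RTR-SR1 [HAG15, Algorithm 1] that are needed.

- The step $s_k$ minimizes the quadratic model with gradient $\operatorname{grad}f(x_k)$ and Hessian $\mathcal B_k$ over $\|s\|\le\Delta_k$. The ratio of actual to predicted decrease is $\rho_k$.
- Whether or not the step is accepted, $\mathcal B_k$ receives the SR1 update that maps $s_k$ to $y_k=\mathcal T_{s_k}^{-1}\operatorname{grad}f(R_{x_k}(s_k))-\operatorname{grad}f(x_k)$. The update is skipped only if $y_k-\mathcal B_ks_k$ is too close to being orthogonal to $s_k$.
- The step is accepted if $\rho_k>c$, where $c\in(0,0.1)$. The updated operator is then conjugated by $\mathcal T_{s_k}$.
- The radius is multiplied by $\tau_1$ if $\rho_k<0.1$, and is unchanged if $0.1\le\rho_k\le0.75$.

For a smooth transport and exactly solved subproblems, [HAG15, Theorem 3.18] states that a convergent run is $(d+1)$-step q-superlinear under six assumptions. These require bounded $\mathcal B_k$, a nondegenerate minimizer, Lipschitz conditions on the transported Hessians of $f$ and of $f\circ R_x$, no skipped updates, and steps that stay near the limit.

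**Proposition 4.3.** *For every $d\ge2$, there is a run of RTR-SR1 with transport by rigging, on a $d$-dimensional submanifold of codimension two, that satisfies these six assumptions, solves all subproblems exactly, and obeys*
$$\operatorname{dist}(x_{k+3},x^*)=\tfrac14\operatorname{dist}(x_k,x^*)>0\qquad\text{for all }k.$$

*Proof.* Let $\mathcal M=\mathbb S^1\times\mathbb S^1\times\mathbb R^{d-2}$, with the exponential retraction. Write its points as $(a,b,w)$, where $a=(\sin\theta,\cos\theta)$ and $b=(\sin\psi,\cos\psi)$. Let the columns of $\hat N$ be $((\sin\theta)\,a,\,b,\,0)$ and $(a,0,0)$. Let $x^*$ be the point $\theta=\psi=0$, $w=0$, and let $f$ be smooth with $f=\frac12(\theta^2+\psi^2+\|w\|^2)$ near $x^*$.

Let $x(\theta)$ parametrize the circle $\psi=0$, $w=0$. Take $x=x(\theta)$ and $y=x(\phi)$, with $\theta$ and $\phi$ small and of opposite signs. The first columns of $\Pi_x\hat N_y$ and $\Pi_y\hat N_x$ are
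$$\sin\phi\,\sin(\phi-\theta)\,x'(\theta)\qquad\text{and}\qquad\sin\theta\,\sin(\theta-\phi)\,x'(\phi).$$
The two scalar factors have the same sign, so
$$\mathcal Tx'(\theta)=-x'(\phi). \tag{13}$$

Let $r=(\sqrt{33}-1)/16\approx0.2965$, so that $2r^2/(1-r)=1/4$. For small $\epsilon>0$, take $x_0=x(\epsilon)$, $\Delta_0=(1+r)\epsilon$, $\mathcal B_0=\frac12\mathrm{id}$ and $\tau_1=\frac14$.

Suppose $x_k=x(\theta_k)$, and $\mathcal B_k$ has eigenvalue $\beta_k$ on $x'(\theta_k)$ and $\frac12$ on its orthogonal complement. The step is then tangent to the circle and directed towards $x^*$. Its length is $\min\{\Delta_k,|\theta_k|/\beta_k\}$ if $\beta_k>0$, and $\Delta_k$ otherwise. If the trial point $x(\phi_k)$ has $\theta_k\phi_k<0$, then (13) gives $y_k=-(\phi_k+\theta_k)x'(\theta_k)$. The form of $\mathcal B_k$ is preserved, with
$$\beta_{k+1}=\frac{\theta_k+\phi_k}{\theta_k-\phi_k}.$$

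These rules produce the following table, by induction on $i$. Lengths are in units of $4^{-i}\epsilon$.

| $k$ | $\theta_k$ | $\Delta_k$ | $\beta_k$ | $\phi_k$ | $\rho_k$ |
|---|---|---|---|---|---|
| $0$ | $1$ | $1+r$ | $\frac12$ | $-r$ | $\approx0.52$ |
| $3i$, $i\ge1$ | $1$ | $1+r$ | $-\frac{1+2r}{2+2r}$ | $-r$ | $\approx0.25$ |
| $3i+1$ | $-r$ | $1+r$ | $\frac{1-r}{1+r}$ | $\frac14$ | $1-\frac1{4r}\approx0.16$ |
| $3i+2$ | $\frac14$ | $1+r$ | $\frac{4r-1}{4r+1}$ | $-\frac34-r$ | $<0$ |

Steps $3i$ and $3i+2$ lie on the trust-region boundary, and step $3i+1$ is interior. The first two steps of each cycle are accepted and leave the radius unchanged. The third is rejected and divides the radius by four, which starts the next cycle. This gives the stated rate.

The operators $\mathcal B_k$ are bounded and the steps tend to zero. Each $y_k-\mathcal B_ks_k=(\beta_{k+1}-\beta_k)s_k$ is a nonzero multiple of $s_k$, so no update is skipped. The Hessians of $f$ and of $f\circ R_x$ equal the identity at all points that lie in, or are mapped into, a small neighborhood of $x^*$. Nondegeneracy and both Lipschitz conditions follow. □

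Equation (13) shows that transport by rigging can be discontinuous. This does not depend on how dependent columns are treated. A small displacement of $y$ along the second circle makes both matrices of full rank and changes their first columns arbitrarily little.

Replacing (12) by (5) for short steps removes the difficulty at the same rank and the same order of cost. Since (5) is smooth, the local convergence theorem of [HAG15] applies to it.

## 5 Conclusion

Under explicit nondegeneracy conditions, an isometric vector transport in codimension $q$ needs rank $q$, a path-independent one needs rank $2q$, and one of order $2j$ needs rank $jq$. All three values are attained by explicit formulas. Rigidity at rank $q$ shows that transport by rigging is in general not smooth, and (5) is a smooth substitute. We have not determined the best constant in Assumption 3.2, nor which parallel normal frames make transport by rigging smooth.

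## References

[All39] C. B. Allendoerfer. Rigidity for spaces of class greater than one. *American Journal of Mathematics*, 61:633–644, 1939.

[AMS08] P.-A. Absil, R. Mahony, and R. Sepulchre. *Optimization algorithms on matrix manifolds*. Princeton University Press, 2008.

[DK70] C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis*, 7:1–46, 1970.

[Fla62] H. Flanders. On spaces of linear transformations with bounded rank. *Journal of the London Mathematical Society*, 37:10–16, 1962.

[GP22] N. Guigui and X. Pennec. Numerical accuracy of ladder schemes for parallel transport on manifolds. *Foundations of Computational Mathematics*, 22:757–790, 2022.

[HAG15] W. Huang, P.-A. Absil, and K. A. Gallivan. A Riemannian symmetric rank-one trust-region method. *Mathematical Programming*, 150:179–216, 2015. Numbering refers to the version of January 15, 2014.

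[HAG17] W. Huang, P.-A. Absil, and K. A. Gallivan. Intrinsic representation of tangent vectors and vector transports on matrix manifolds. *Numerische Mathematik*, 136:523–543, 2017.

[Hai00] E. Hairer. Symmetric projection methods for differential equations on manifolds. *BIT*, 40:726–734, 2000.

[HGA15] W. Huang, K. A. Gallivan, and P.-A. Absil. A Broyden class of quasi-Newton methods for Riemannian optimization. *SIAM Journal on Optimization*, 25:1660–1685, 2015.

[HLW06] E. Hairer, C. Lubich, and G. Wanner. *Geometric numerical integration*. Springer, second edition, 2006.

[Moo77] J. D. Moore. Submanifolds of constant positive curvature I. *Duke Mathematical Journal*, 44:449–484, 1977.

[SB95] X. Sun and C. Bischof. A basis-kernel representation of orthogonal matrices. *SIAM Journal on Matrix Analysis and Applications*, 16:1184–1196, 1995.

[SW12] A. Singer and H.-T. Wu. Vector diffusion maps and the connection Laplacian. *Communications on Pure and Applied Mathematics*, 65:1067–1144, 2012.

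[Yos90] H. Yoshida. Construction of higher order symplectic integrators. *Physics Letters A*, 150:262–268, 1990.

[Zha26] H. Zhang. Second-order steps, spectral accuracy: discrete parallel transport of invariant subspaces, 2026. arXiv:2610.34494.

[Zhu17] X. Zhu. A Riemannian conjugate gradient method for optimization on the Stiefel manifold. *Computational Optimization and Applications*, 67:73–110, 2017.
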